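\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\stmt}[1]{\vskip 1em\noindent\textbf{#1}}
\newcommand{\pf}{\vspace{0.2cm}\noindent\textbf{Proof.} }
\newcommand{\step}{\vspace{0.2cm}\noindent}
\newcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Strategic delegation with arbitrary timing:\\ profit rankings and attainable market shares in a linear oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent We study $n$ identical firms with linear demand and constant marginal cost. Each is run by a chain of agents who act on arbitrary, exogenously given dates. Contracts are public. They are either incentive rates, with no sign constraints on choices, or binding sales quotas. We show that profits follow the Gray code order of the firms' decision dates, and that reversing the dates leaves the price unchanged. Our main result concerns the market shares that timing can generate when chains may be arbitrarily long. With three firms, every share vector with no share above one half can be approximated. With $n\ge 4$ firms, the share vectors that can be approximated form a set of Hausdorff dimension less than $n-1$, and hence of measure zero. This dimension is asymptotic to $n/\log_2 n$.
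\end{abstract}

\noindent\hspace{0.83cm}{\small\emph{Keywords}: Sequential competition; delegation; market shares; Hausdorff dimension}

\section{Introduction}
Differences in timing are a standard explanation of why firms with the same technology have different sizes. In the linear Stackelberg model with $n$ firms, each firm produces and earns twice as much as its successor (Boyer and Moreaux 1986, Anderson and Engers 1992). Earlier movers keep their advantage when several firms move in each period (see Hinnosaar 2019).

The picture changes if owners can design the objectives of their managers, as in Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987). Ludwick (1994) and Kopel and L\"offler (2008) showed that in a Stackelberg duopoly with delegation the follower earns more than the leader. Lekeas and Stamatopoulos (2011) computed the interior solution for $n$ firms whose owners contract simultaneously, and found the entire ranking reversed. Michelacakis (2016) showed for a duopoly that simultaneous contracts followed by Stackelberg competition are equivalent to sequential contracts followed by Cournot competition. In a related model, Allaz and Vila (1993) let two firms commit repeatedly, on common dates, through forward sales.

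These works start from a particular order of moves and derive the sizes of the firms. Since one round of contracts is enough to reverse the ranking, one may suspect that enough rounds, suitably timed, could produce any sizes at all. We therefore ask the converse question: \emph{which market shares can be explained by timing and delegation alone?} To this end we let the managers of Lekeas and Stamatopoulos delegate in their turn, and we allow any calendar of decisions. Demand and costs remain linear. We consider both incentive rates without sign constraints and binding sales quotas; the two give the same outcome.

Our results are the following. First, two firms are ranked by the first date on which only one of them acts. That firm earns more if the two have previously acted together an even number of times, and less otherwise. The first-mover and late-mover advantages are the first two cases of this rule. Second, a calendar and its reverse give the same price. Third, among calendars with at least two decisions on every date, the calendar can be recovered from the outputs and the price--cost margin.

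The main result answers the question above. With three firms, any market shares not exceeding one half can be approximated. With four or more firms, almost no share vector can be approximated, however long the chains of delegation are. The attainable set has Hausdorff dimension below $n-1$ for every $n\ge4$, and this dimension is asymptotic to $n/\log_2 n$.

The analysis is connected with multidimensional continued fractions. For three firms, the matrices that describe simultaneous moves turn out to be, up to scale, the transposes of those in the Reverse algorithm of Arnoux and Labb\'e (2018). The subdivision of the triangle that we use in that case is theirs. For $n\ge4$ we use a distortion argument in the manner of Kerckhoff (1985), as Avila, Hubert and Skripchenko (2016) did to bound the dimension of the Rauzy gasket. We know of no earlier study of the sets that arise here for $n\ge4$.

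Section 2 sets up the model, section 3 contains the results and section 4 concludes. The longer proofs are in the Appendix.

\section{The framework}
The set of firms is $N=\{1,\dots,n\}$, $n\ge2$. Inverse demand is $P=a-Q$, where $Q=q_1+\cdots+q_n$, and every firm has marginal cost $c$, with $0<c<a$. We write $p=P-c$, so the profit of firm $i$ is $u_i=pq_i$.

A \emph{word} is a finite sequence $w=(S_1,\dots,S_L)$ of nonempty subsets of $N$. It is a \emph{calendar} if every firm appears in it. Given a calendar, firm $i$ has one agent for each date $t$ such that $i\in S_t$. Its first agent is the owner. Every agent but the last chooses the contract of the firm's next agent, and the last chooses $q_i$. Choices on the same date are simultaneous, and they become public before the next date. We consider two forms of contract.

\step\emph{Incentive rates.} An agent who has been given the rate $a_i$ maximizes
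$$T_i=(P-c)q_i+a_iq_i,$$
as in Vickers (1985). Owners have rate zero. Rates and quantities may be any real numbers. This amounts to taking the interior solution in every subgame.\footnote{On the equilibrium path, rates will be nonnegative and quantities positive. We make no claim about the game with incentive rates in which sign constraints are also imposed off the path.}

\step\emph{Quotas.} An agent who has been given the quota $f_i$ maximizes $(P-c)(q_i-f_i)$, the margin on sales above the quota. He must pass on a quota, or produce a quantity, of at least $f_i$. Owners have quota zero. In this version $P=\max\{a-Q,0\}$, so prices and quantities are nonnegative after every history. A quota plays the role of a forward position in Allaz and Vila (1993).

\step The solution concept is subgame perfect Nash equilibrium (SPNE) in pure strategies. The calendar $(N)$ gives the Cournot market and $(\{1\},\dots,\{n\})$ the Stackelberg market. Vickers's timing is $(N,N)$, and that of Lekeas and Stamatopoulos is $(N,\{1\},\dots,\{n\})$.

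\section{Results}
\subsection{Equilibrium}
We use vectors $s=(s_0,s_1,\dots,s_n)$, in which coordinate $0$ corresponds to the margin. Let $e_0,\dots,e_n$ be the unit vectors, $K(s)=s_0+\cdots+s_n$ and $s(S)=\sum_{i\in S}s_i$. For $S\subseteq N$ define the linear map $M_S$ by
\begin{equation}\label{M}
(M_Ss)_i=\begin{cases}K(s)-s_i,& i\in S,\\ s_i,& i\notin S.\end{cases}
\end{equation}
For a word $w$ put $M_w=M_{S_1}\cdots M_{S_L}$.

\stmt{Lemma 1.} \emph{Let $w$ be a calendar and $s=M_we_0$. Under either form of contract the game has a unique SPNE, in which
$$p=\frac{a-c}{K(s)},\qquad q_i=s_ip>0,\qquad u_i=s_ip^2 .$$
The incentive rates chosen on the equilibrium path are nonnegative.}

\pf See the Appendix.

\vskip 1em\noindent The number $s_i$ measures how strongly the output of firm $i$ responds to the margin. An agent faces a residual demand whose slope is one plus the responses of all rivals, and he sets his own firm's response equal to that slope. For the Stackelberg calendar this gives $s_i=2^{n-i}$. A preceding round of contracts turns it into $s_i=2^n-2^{n-i}$, which is the solution of Lekeas and Stamatopoulos.

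\subsection{Profits and price}
The comparison between two firms does not depend on when the remaining firms act.

\stmt{Proposition 1.} \emph{Firms with the same dates earn the same profit. Otherwise, consider the first date on which exactly one of the firms $i,j$ acts, and let $i$ be that firm. Let $k$ be the number of earlier dates on which both act. Then $u_i>u_j$ if $k$ is even, and $u_i<u_j$ if $k$ is odd.}

\pf Apply the maps (\ref{M}) from the last date to the first. The difference $s_i-s_j$ starts at zero. It is unchanged when neither firm acts, and changes sign when both do. When $i$ acts and $j$ does not, it becomes $\sum_{l\ne i,j}s_l\ge s_0=1$. \qed

\vskip 1em\noindent If the dates of each firm are written as a string of zeros and ones, this is the order of the reflected binary (Gray) code. Two special cases follow at once.

\stmt{Corollary 1.} \emph{(i) If $k$ rounds of simultaneous contracts precede Stackelberg production, profits decrease with the order of production for even $k$ and increase for odd $k$.}

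\step\emph{(ii) If each firm has just an owner and a manager, a firm that contracts earlier than another earns more, whatever the order of production. Among firms that contract on the same date, a later producer earns more.}

\vskip 1em\noindent So with one manager per firm, the late-mover advantage only breaks ties in the date of contracting.

For the next result we need the transpose of $M_S$:
\begin{equation}\label{MT}
(M_S^{\top}y)_i=\begin{cases}y(S)-y_i,& i\in S,\\ y(S)+y_i,& i\notin S.\end{cases}
\end{equation}

\stmt{Proposition 2.} \emph{The calendars $w=(S_1,\dots,S_L)$ and $\bar w=(S_L,\dots,S_1)$ give the same price, and hence the same consumer surplus and industry profit.}

\pf Let $J$ be the symmetric matrix defined by $(Js)_i=K(s)-2s_i$. If $y=Js$, then $K(M_Ss)=K(s)+y(S)$. Comparing (\ref{M}) with (\ref{MT}) gives $JM_S=M_S^{\top}J$, so $JM_w=M_{\bar w}^{\top}J$. Therefore
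$$K(M_we_0)-2=e_0^{\top}JM_we_0=e_0^{\top}JM_{\bar w}e_0=K(M_{\bar w}e_0)-2.$$
Now apply Lemma 1. \qed

\vskip 1em\noindent For linear demand, this extends the price equivalence of Michelacakis (2016) to all calendars and any number of firms. The distribution of output need not be preserved. With three firms, the calendar of Lekeas and Stamatopoulos gives $(s_1,s_2,s_3)=(4,6,7)$, whereas its reverse gives $(3,5,9)$.

\subsection{Market shares}
We now ask what the outputs reveal about the calendar. Let $q_{\max}=\max_i q_i$.

\stmt{Proposition 3.} \emph{(i) For every calendar,}
\begin{equation}\label{test}
p+\sum_{i=1}^n\min\{q_i,\;q_{\max}-q_i\}\le q_{\max}.
\end{equation}
\emph{(ii) Fix $a$ and $c$. If two calendars have at least two decisions on every date and give the same quantities, they are identical.}

\pf See the Appendix.

\vskip 1em\noindent Inequality (\ref{test}) leaves little room for firms of intermediate size. For instance, no calendar gives shares close to $(40\%,20\%,20\%,20\%)$.

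Let $X_n$ be the closure of the set of equilibrium share vectors $(q_1/Q,\dots,q_n/Q)$ over all calendars for $n$ firms. Thus $X_n$ consists of the share vectors that can be approximated arbitrarily well. It lies in a simplex of dimension $n-1$. We write $\dim$ for Hausdorff dimension (see Falconer 2003). Our main result is the following.

\stmt{Proposition 4.} \emph{(i) $X_3$ contains every share vector in which no share exceeds $1/2$.}

\step\emph{(ii) For every $n\ge4$, $\dim X_n<n-1$. In particular, $X_n$ has measure zero and is nowhere dense in the simplex.}

\step\emph{(iii) For all sufficiently large $n$,}
$$\frac{n-1}{\log_2(3n)}\le\dim X_n\le\frac{n}{\log_2n-6}.$$

\pf See the Appendix.

\vskip 1em\noindent The intuition is as follows. Placing a new date at the front of a calendar maps the set of possible outcomes into a part of itself. With three firms, the parts that correspond to the three pairs and to the whole industry fill the set of shares not exceeding one half. With four or more firms, the parts leave the gap described by (\ref{test}). Each part contains a copy of the gap, and so on at every scale. When $n$ is large, there are about $2^n$ ways to choose the firms that act on a date, and a typical choice shrinks differences in shares by a factor of order $n$. This suggests the dimension $\log 2^n/\log n$. The proof must also control the dates with few movers, which need not shrink differences at all.

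\section{Conclusions}
We have solved a linear model of delegation for an arbitrary calendar of decisions. A parity rule ranks the firms, and the price is invariant under reversal of the calendar. Although the timing can be chosen in infinitely many ways, the model places strong restrictions on market shares as soon as there are four firms.

We have not determined the exact dimension of $X_n$ for any $n\ge4$. Our calendars are exogenous, and it would be interesting to know which of them arise when firms choose their own dates. Nonlinear demand, and incentive rates under sign constraints, are also outside our analysis.

\section*{Appendix}
\noindent\textbf{Proof of Lemma 1.} Put $s^{L+1}=e_0$, $s^t=M_{S_t}s^{t+1}$ and $K^t=K(s^t)$. Call a vector $s\ge0$ \emph{admissible} if $2s_i\le K(s)$ for all $i\in N$. If $s$ is admissible and $s'=M_Ss$, then $s'\ge s$ and
$$s'_i\le\sum_{j\ne i}s_j\le\sum_{j\ne i}s'_j,\qquad i\in N,$$
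so $s'$ is admissible. Hence every $s^t$ is admissible and $s^t\ge s^{t+1}$. Also, $s_i^t>0$ exactly when firm $i$ acts on date $t$ or later.

\step\emph{Incentive rates.} We show by backward induction that each subgame starting on date $t$ has a unique SPNE, in which a firm that has not yet produced and has current rate $a_i$ sells $s_i^t(p+a_i)$. This is vacuous for $t=L+1$.

Suppose it holds for $t+1$. After date $t$, the final quantities satisfy $q_j=s_j^{t+1}p+z_j$. Here $z_j$ is the output of firm $j$ if it has produced, and $s_j^{t+1}$ times its latest rate otherwise. Market clearing gives $K^{t+1}p=a-c-\sum_jz_j$. The agent of firm $i\in S_t$ can give $z_i$ any value. Given the other choices, he thus selects $p$, and his quantity is a constant minus $(K^{t+1}-s_i^{t+1})p=s_i^tp$. His payoff $(p+a_i)q_i$ is strictly concave in $p$, and is maximized exactly when $q_i=s_i^t(p+a_i)$. These conditions and market clearing determine $p$ and all choices uniquely. This completes the induction, and $t=1$ gives the formulas.

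On the equilibrium path, an agent with rate $a_i\ge0$ passes on the rate $a_i'$ that solves $s_i^{t+1}(p+a_i')=s_i^t(p+a_i)$. Hence $a_i'\ge a_i$.

\step\emph{Quotas.} At the start of date $t$, let $f_j$ be the current quota of firm $j$, or its output if it has produced. Let $A=a-c-\sum_jf_j$. We show that the subgame has a unique SPNE, with $q_j=f_j$ for all $j$ if $A\le0$, and with $p=A/K^t$ and $q_j=f_j+s_j^tp$ if $A>0$. This is clear for $t=L+1$.

Suppose it holds for $t+1$. On date $t$ the agents choose increments $z_i\ge0$, leaving $A'=A-\sum_{i\in S_t} z_i$. The choice $z_i=0$ guarantees a nonnegative payoff, whereas $z_i>0$ gives a negative payoff if $A'<0$. This settles the case $A\le0$. If $A>0$, it rules out $A'<0$. The case $A'=0$ is also ruled out, since an agent with $z_i>0$ would gain by lowering it slightly.

Where $A'>0$, the payoff of firm $i$'s agent is $p(z_i+s_i^{t+1}p)$ with $p=A'/K^{t+1}$. It is strictly concave in $z_i$, with derivative $[(s_i^t-s_i^{t+1})p-z_i]/K^{t+1}$. The derivative is nonnegative at $z_i=0$, so it must vanish in equilibrium. This gives $z_i=(s_i^t-s_i^{t+1})p$ and $p=A/K^t$. These choices do form an equilibrium, because a deviation to $A'\le0$ pays at most zero. \qed

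\stmt{Proof of Proposition 3.} Let $s$ be any admissible vector, $K=K(s)$ and $s'=M_Ss$. For later use we allow $s_0=0$.

\step (i) Let $k$ minimize $s_k$ over $S$. The largest of $s'_1,\dots,s'_n$ is $s'_{\max}=K-s_k$, and $s'_{\max}-s'_i=s_i-s_k$ for $i\in S$. Hence
\begin{equation}\label{test2}
s'_0+\sum_{i\in N}\min\{s'_i,\,s'_{\max}-s'_i\}\le K-|S|s_k\le s'_{\max}.
\end{equation}
Apply this to the first date and multiply by $p$.

\step (ii) Let $|S|\ge2$ and $h=K/2$. Then $s'_i\ge h$ on $S$ and $s'_i\le h$ on $N\setminus S$. So $s_i=\min\{s'_i,2h-s'_i\}$ for all $i\in N$, and
$$s'_0+\sum_{i\in N}\min\{s'_i,\,2h-s'_i\}-2h=0 .$$
Moreover, $h$ is at most the second largest of $s'_1,\dots,s'_n$. On that range the left side is strictly increasing in $h$. Thus $s'$ determines $h$ and $s$. If $2s_i<K$ for all $i\in N$, it also determines $S=\{i\in N:s'_i>h\}$.

These strict inequalities say that $(Js)_i>0$ for $i\in N$. They hold at $e_0$. By (\ref{MT}) and $JM_S=M_S^\top J$, they are preserved whenever $|S|\ge2$. The quantities determine $p$ and $s^1$. We can therefore recover $S_1,s^2,S_2,\dots$ in turn, stopping on reaching $e_0$. \qed

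\vskip 1em\noindent The proof of Proposition 4 needs some notation and a lemma. Let
$$H=\{x\in\mathbb R^{n+1}:0\le x_i\le 1/2\text{ for all }i,\ K(x)=1\},\qquad H_0=\{x\in H:x_0=0\}.$$
We regard $H_0$ as a set of share vectors. Put $F_w(x)=M_wx/K(M_wx)$. For a single set $S$ of size $m$,
\begin{equation}\label{F}
F_S(x)=\frac{\one_S+\sigma x}{\tau},\qquad \tau=1+\sum_{i\in S}(1-2x_i),
\end{equation}
where $\one_S$ is the indicator vector of $S$ and $\sigma$ changes the signs of the coordinates in $S$. On $H$ we have $\max\{1,m-1\}\le\tau\le m+1$. Since admissibility is preserved, $F_S$ maps $H$ into $H$ and $H_0$ into $H_0$.

For a nonempty word $w$ let $\xi(w)=M_we_0/K(M_we_0)\in H$. Then $\xi(wv)=F_w(\xi(v))$. Let $\Lambda$ be the set of points of $H_0$ that are limits of points $\xi(w)$. We shall use three facts.

\step (A) \emph{$X_n\setminus\Lambda$ is countable.} Only finitely many of the integer vectors $M_we_0$ have a sum below a given bound, and $\xi(w)_0$ is the reciprocal of that sum.

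\step (B) \emph{If $x\in H_0$ lies in sets $F_w(H)$ of arbitrarily small diameter, then $x\in X_n$.} Indeed, $wN$ is a calendar and $\xi(wN)\in F_w(H)$.

\step (C) $\Lambda\subseteq\bigcup_SF_S(\Lambda)$. To see this, pass to a subsequence of words with the same first set and with convergent $\xi$ for the remainder.

\step We use the norm $\|x\|=\sum_i|x_i|$. For a pair of firms $U=\{i,j\}$, write $\bar x_U=(e_i+e_j)/2$, and let $R=R(x)$ be the sum of the coordinates of $x$ outside $U$.

\stmt{Lemma 2.} \emph{(i) On $H$, the map $F_S$ has Lipschitz constant at most $1$, and at most $2/(m-1)$ if $m=|S|\ge2$.}

\step\emph{(ii) If at least three firms appear in $w$, then $F_w$ has Lipschitz constant at most $15/16$ on $H$.}

\step\emph{(iii) To each word $b$ in which only firms of the pair $U$ appear, one can assign an integer $r\ge0$ so that each value of $r$ corresponds to at most eight matrices $M_b$. If $r\ge1$ and $R>0$, then $\|F_b(x)-\bar x_U\|\le4/(rR)$. If $r\ge1$, then $F_b$ has Lipschitz constant at most $800/r$ on $\{x\in H:R\ge1/8\}$.}

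\pf (i) Among vectors with sum zero, the unit ball is the convex hull of the vectors $(e_i-e_j)/2$. It suffices to evaluate the derivative of (\ref{F}) on these. If $i,j$ are both inside or both outside $S$, the norm is multiplied by $1/\tau$. If $i\in S$ and $j\notin S$, the image of $e_i-e_j$ is $(2x'-e_i-e_j)/\tau$, where $x'=F_S(x)\in H$. Its norm is $4(1-x'_i-x'_j)/\tau$, and $x'_i\ge1/(2\tau)$. So in all cases the derivative has norm at most
$$\lambda(\tau)=\frac{2\tau-1}{\tau^2}\le\min\{1,2/\tau\}.$$
The claim follows because $H$ is convex.

\step (ii) Given $x\in H$, one of the three firms has $x_i\le1/3$. As the maps are applied, this coordinate does not increase until a set containing $i$ is reached. At that step $\tau\ge4/3$, so $\lambda(\tau)\le15/16$. Now use the chain rule.

\step (iii) By induction on the length of $b$, the map $M_b$ replaces $(x_i,x_j)$ by $(x_k+\alpha R,\,x_l+\beta R)$. Here $k,l\in U$, and $\alpha,\beta$ are nonnegative integers with $|\alpha-\beta|\le1$. Set $r=\alpha+\beta$. Given $r$, there are four choices of $(k,l)$ and at most two of $(\alpha,\beta)$.

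Write $M_bx=rR\,\bar x_U+Ex$. The linear map $E$ has norm at most $2$, and $K(Ex)\ge0$ on $H$. Put $Wx=Ex-K(Ex)\bar x_U$, so that $\|W\|\le4$. Then
$$F_b(x)-\bar x_U=\frac{Wx}{rR+K(Ex)},$$
which gives the first bound. Where $R\ge1/8$, the derivative has norm at most $32/r+256(r+2)/r^2\le800/r$. \qed

\stmt{Proof of Proposition 4.} (i) For $n=3$, the set $H_0$ is the triangle with vertices $\bar x_U$. The map $F_U$ fixes $\bar x_U$ and sends the other two vertices to the midpoints of the sides through $\bar x_U$. The map $F_N$ sends each vertex to the midpoint of the opposite side. So the four images of $H_0$ are the four triangles cut out by the midpoints, and they cover $H_0$ (compare Arnoux and Labb\'e 2018, section 4).

Hence for each $x\in H_0$ there are sets $S_1,S_2,\dots$ of size at least two with $x\in F_{S_1\cdots S_k}(H_0)$ for all $k$. By (B), it is enough to show that the diameter of $F_{S_1\cdots S_k}(H)$ tends to zero. If every firm appears infinitely often, this follows from Lemma 2(ii). Otherwise the sequence is eventually a constant pair $U$. Applying $F_U$ $k$ times turns $R$ into $R/(1+2kR)\le1/(2k)$, and on $H$ the distance to $\bar x_U$ equals $2R$. By Lemma 2(i), the diameter again tends to zero.

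\vskip 1em\noindent (ii) In this part we drop coordinate $0$, and $\vol$ denotes $(n-1)$-dimensional volume. We consider only words whose sets all have at least two members, including the empty word.

\step\emph{Step 1: itineraries.} Since $|\det M_S|=|S|-1\ge1$, each $F_w$ is injective, and the \emph{cell} $C_w=F_w(H_0)$ is a convex polytope of full dimension. The set $Z=\bigcup_wF_w(\partial H_0)$ has dimension $n-2$. By the proof of Proposition 3(ii), different maps $F_S$ send the interior of $H_0$ to disjoint sets. So for $x\in H_0\setminus Z$, the words whose cells contain $x$ are the prefixes of a single finite or infinite sequence. We call it the \emph{itinerary} of $x$.

The map $F_{\{i\}}$ sends $H_0$ into $\{x_i=1/2\}\subseteq\partial H_0$. It follows from (C) that every point of $\Lambda\setminus Z$ has an infinite itinerary.

Let $D$ be the set of points of $H_0$ with $\sum_i\min\{x_i,x_{\max}-x_i\}>x_{\max}$. It is relatively open and, since $n\ge4$, it contains $(2,1,1,1,0,\dots,0)/5$. Thus $\eta=\vol D/\vol H_0>0$. By (\ref{test2}), $D$ meets no set $F_S(H_0)$. So the points of $F_w(D)\setminus Z$ have the finite itinerary $w$.

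\step\emph{Step 2: sizes of cells.} Let $\ell^w=M_w^{\top}(1,\dots,1)^\top$ and $\mu(w)=\max_i\ell^w_i$. The change of variables formula for a projective map gives, for measurable $Y\subseteq H_0$,
\begin{equation}\label{jac}
\vol F_w(Y)=|\det M_w|\int_Y(\ell^w\cdot x)^{-n}\,dx.
\end{equation}
The vector $\ell^{wS}$ is obtained from $\ell^w$ by (\ref{MT}). Its entries are therefore positive integers, and $\mu(w)\le\mu(wS)\le n\mu(w)$. The sum of the entries increases by $(n-2)\ell^w(S)$, so $\mu$ tends to infinity along any infinite itinerary.

\step\emph{Step 3: each cell loses a fixed fraction of its volume.} Let $\delta=2^{1-n}(2n)^{-n}\eta$. We claim that at least a fraction $\delta$ of any cell $C_w$ consists of points with a finite itinerary $w'$ such that $\mu(w')\le4n\mu(w)$.

Let $\ell=\ell^w$ and choose $j$ with $\ell_j=\mu(w)$. The cell is the image, under the linear map $M_w$, of the polytope $\Gamma$ of those $z$ in the cone over $H_0$ that satisfy $\ell\cdot z=1$. For any $k\ne j$, this polytope contains $z^*=(e_j+e_k)/(\ell_j+\ell_k)$, and $\ell_jz^*_j\ge1/2$. Hence $\ell_jz_j\ge1/4$ on $(z^*+\Gamma)/2$, which is a fraction $2^{1-n}$ of $\Gamma$.

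Take such a $z$ with $x=M_wz\notin Z$. Suppose $wv$ is a prefix of the itinerary of $x$, and $j$ does not appear in $v$. Then $x=M_{wv}z'$ with $z'\ge0$ and $z'_j=z_j$. So $\ell^{wv}_jz_j\le\ell^{wv}\cdot z'=1$. By (\ref{MT}), entry $j$ is still a largest entry of $\ell^{wv}$. Thus $\mu(wv)\le4\mu(w)$. As $\mu$ is unbounded along infinite itineraries, there are two possibilities.

The first is that the itinerary ends at such a word $wv$. Then $x$ is a point of the required kind.

The second is that the itinerary has a prefix $w'=wvS$, with $j\in S$ and $j$ absent from $v$. Then $\mu(w')\le4n\mu(w)$. By (\ref{MT}), every entry of $\ell^{w'}$ other than entry $j$ is at least $\mu(wv)\ge\mu(w')/n$. Since $y_j\le1/2$ for $y\in H_0$, we get
$$\mu(w')/(2n)\le\ell^{w'}\cdot y\le\mu(w'),\qquad y\in H_0.$$
By (\ref{jac}), $F_{w'}(D)$ is at least a fraction $(2n)^{-n}\eta$ of $C_{w'}$. The cells $C_{w'}$ that arise in this way overlap only within $Z$, and contain no point that falls under the first possibility. Adding the contributions proves the claim.

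\step\emph{Step 4: covering.} Let $B=5n^2$. Let $\mathcal W_k$ be the set of words with $\mu(w)\ge B^k$ that have no proper prefix with this property. Their cells cover $\Lambda\setminus Z$, and $\mu(w)\le nB^k$ on $\mathcal W_k$. As $4n^2B^k<B^{k+1}$, the points found in Step 3 for $w\in\mathcal W_k$ lie in no cell of $\mathcal W_{k+1}$. Hence
$$\sum_{w\in\mathcal W_k}\vol C_w\le(1-\delta)^k\vol H_0 .$$
By (\ref{jac}), each of these cells has volume at least $(nB^k)^{-n}\vol H_0$. The inradius of a convex polytope is at least its volume divided by its surface area, and the surface area of a cell is at most that of $H_0$. So each cell contains a Euclidean ball of radius $\rho_k=\kappa B^{-nk}$, where $\kappa>0$ depends only on $n$.

The $\rho_k$-neighbourhood of a cell is then contained in its dilation by the factor $2$ about the centre of that ball. So the $\rho_k$-neighbourhood of $\Lambda\setminus Z$ has volume $O((1-\delta)^k)=O(\rho_k^{\varepsilon})$, where $\varepsilon=-\log(1-\delta)/(n\log B)>0$. Taking a maximal $2\rho_k$-separated subset, we cover $\Lambda\setminus Z$ by $O(\rho_k^{-(n-1-\varepsilon)})$ balls of radius $2\rho_k$. Together with (A), this gives $\dim X_n\le\max\{n-2,\,n-1-\varepsilon\}$. Finally, a closed set of measure zero is nowhere dense.

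\vskip 1em\noindent (iii) \emph{Lower bound.} Let $n\ge9$ and consider the sets with $m=|S|\ge5$. There are at least $2^{n-1}$ of them. The corresponding maps $F_S$ are contractions of $H$, and they send $H_0$ into $H'=\{x\in H_0:\max_ix_i\le1/4\}$. Let $Y\subseteq H'$ be their attractor, the nonempty compact set with $Y=\bigcup_{|S|\ge5}F_S(Y)$. By (B), $Y\subseteq X_n$.

For $x\in H'$, the coordinates of $F_S(x)$ lie in $[3/(4\tau),1/\tau]$ on $S$ and are at most $1/(4\tau)$ elsewhere. So $S$ is the set of coordinates that exceed half the largest one. The compact sets $F_S(Y)$ are therefore disjoint, at mutual distance at least some $\kappa'>0$.

Let $x'=F_S(x)$ and $\tilde x'=F_S(\tilde x)$. By (\ref{F}), $x=\sigma(\tau x'-\one_S)$ and $(m-1)/\tau=2x'(S)-1$. It follows that
$$\|x-\tilde x\|\le\tau\|x'-\tilde x'\|+|\tau-\tilde\tau|\le\Big(m+1+\frac{(m+1)^2}{m-1}\Big)\|x'-\tilde x'\|\le3n\|x'-\tilde x'\|.$$
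So the pieces $F_w(Y)$ for distinct words of length $k$ are at distance at least $\kappa'(3n)^{-k}$. Take the probability measure on $Y$ that gives equal mass to all pieces of the same length. A set of diameter less than $\kappa'(3n)^{-k}$ has mass at most $2^{-(n-1)k}$. Thus every set of diameter $\rho$ has mass $O(\rho^{d_0})$, where $d_0=(n-1)/\log_2(3n)$. By the mass distribution principle (Falconer 2003, chapter 4), $\dim Y\ge d_0$.

\step\emph{Upper bound.} Call a word $bS$ a \emph{segment} if at most two firms appear in $b$, which may be empty, and at least three appear in $bS$. Choose a pair $U$ containing the firms of $b$, and let $r$ be as in Lemma 2(iii). Let $m=|S|$. At least $\max\{1,m-2\}$ members of $S$ lie outside $U$, and each has a coordinate of at least $1/(2m+2)$ on $F_S(H)$. Hence $R\ge1/8$ on $F_S(H)$. By Lemma 2, $F_{bS}$ has Lipschitz constant at most
\begin{equation}\label{lip}
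\theta_m\min\{1,900/r\},\qquad\text{where }\theta_m=\min\{15/16,\,2/(m-1)\}.
\end{equation}
A quotient with denominator zero is read as infinity.

Let $\mathcal G$ be the countable set of distinct maps $F_{bS}$ given by segments. We claim that every $x\in\Lambda$ is either one of the points $\bar x_U$ or lies in $G(\Lambda)$ for some $G\in\mathcal G$.

Write $x=\lim\xi(w_\nu)$. Passing to a subsequence, we may assume that $w_\nu=b_\nu Sv_\nu$, where $S$ is fixed and the firms of $b_\nu$ lie in a fixed pair $U$. We may also assume that either all $v_\nu$ are empty, or all are nonempty and every $b_\nu S$ is a segment. In both cases $R$ is bounded away from zero at the points $\xi(Sv_\nu)$. If the integers $r$ of the words $b_\nu$ are unbounded, Lemma 2(iii) gives $x=\bar x_U$. Otherwise we may take $M_{b_\nu}$ constant. Then $x_0=0$ forces the $v_\nu$ to be nonempty, and $x=G(x')$ for some $G\in\mathcal G$ and a limit point $x'\in\Lambda$ of $\xi(v_\nu)$. This proves the claim.

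By iteration, outside a fixed countable set, $\Lambda$ is covered for every $k$ by the sets $G_1\cdots G_k(H)$ with $G_1,\dots,G_k\in\mathcal G$. Therefore $\dim\Lambda\le d$ whenever $\sum_{G\in\mathcal G}\operatorname{Lip}(G)^d<1$.

For $d\ge2$ we have $\sum_{r\ge0}\min\{1,900/r\}^d<2000$. There are fewer than $n^2/2$ pairs, with at most eight matrices for each pair and each $r$. So (\ref{lip}) gives
$$\sum_{G\in\mathcal G}\operatorname{Lip}(G)^d\le8000\,n^2\sum_{m=1}^n\binom nm\theta_m^d .$$
Take $d=n/(\log_2n-6)$ with $n$ large, and split the last sum into three ranges.
\begin{itemize}
\item If $m-1\ge n/16$, then $\theta_m^d\le(32/n)^d=2^{-n-d}$. These terms contribute at most $2^{-d}$.
\item If $\sqrt n\le m-1<n/16$, then $\theta_m^d\le(2/\sqrt n)^d\le2^{-n/2}$. By the bound $\sum_{m\le k}\binom nm\le(en/k)^k$, there are at most $2^{0.4n}$ sets of these sizes. They contribute at most $2^{-0.1n}$.
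\item The remaining terms contribute at most $(n+1)^{\sqrt n+1}(15/16)^d$.
\end{itemize}
Each contribution is $o(n^{-2})$. Thus $\dim\Lambda\le d$ for large $n$, and (A) gives $\dim X_n\le d$. \qed

\section*{References}
\noindent Allaz, B. and Vila, J.-L. (1993), Cournot competition, forward markets and efficiency, Journal of Economic Theory, 59, 1--16.

\step Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.

\step Arnoux, P. and Labb\'e, S. (2018), On some symmetric multidimensional continued fraction algorithms, Ergodic Theory and Dynamical Systems, 38, 1601--1626.

\step Avila, A., Hubert, P. and Skripchenko, A. (2016), On the Hausdorff dimension of the Rauzy gasket, Bulletin de la Soci\'et\'e Math\'ematique de France, 144, 539--568.

\step Boyer, M. and Moreaux, M. (1986), Perfect competition as the limit of a hierarchical market game, Economics Letters, 22, 115--118.

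\step Falconer, K. (2003), Fractal Geometry: Mathematical Foundations and Applications, second edition, Wiley.

\step Fershtman, C. and Judd, K. L. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.

\step Hinnosaar, T. (2019), Stackelberg independence, arXiv:1903.04060.

\step Kerckhoff, S. P. (1985), Simplicial systems for interval exchange maps and measured foliations, Ergodic Theory and Dynamical Systems, 5, 257--271.

\step Kopel, M. and L\"offler, C. (2008), Commitment, first-mover and second-mover advantage, Journal of Economics, 94, 143--166.

\step Lekeas, P. V. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.

\step Ludwick, R. E. (1994), Reversing roles: Stackelberg incentive contract equilibrium, Federal Trade Commission, Bureau of Economics Working Paper 206.

\step Michelacakis, N. (2016), Strategic delegation effects on Cournot and Stackelberg competition, MPRA Paper 71052.

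\step Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.

\step Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.

\end{document}
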